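# Learning Many Concepts from Same/Different Pairs: Lower Bounds under LPN and LWE

Claude

*Autonomous unpublished manuscript*

**Keywords:** concept learning, pairwise supervision, parity functions, learning with errors, lower bounds.

**Abstract.** In the semi-supervised model of Board and Pitt (1989), $r$ disjoint concepts are learned from random pairs of points marked only *same* or *different*. Their general method takes polynomial time for each fixed $r$, with an exponent that may grow with $r$. It is shown, under cryptographic assumptions, that this growth is unavoidable even for conjunctions of parities, which are learnable from positive examples alone. If learning parity with noise (LPN) is hard at every constant noise rate, no learner for this family is polynomial in both $r$ and the number $n$ of variables. If LPN is hard at an inverse-polynomial noise rate, polynomial time learners need $n^{\Omega(\log r)}$ pairs, and for targets with at most $k$ parities the optimal exponent is $\Theta(k)$. If learning with errors (LWE) is subexponentially hard, a family of two-equation linear systems over large prime fields needs time $\exp(r^{\Omega(1)})$. That family is learnable in polynomial time when the teacher compares three points at once.

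## 1. Introduction

In the pac model of Valiant (1984), learning many disjoint concepts costs only polynomially more than learning one, provided that each example carries the name of its concept. Board and Pitt (1989) studied a teacher that withholds the names. It draws two independent points and reports only whether they belong to the same concept. They called the resulting problem *semi-supervised learning*, or ss-learning.

Their method first learns to predict the teacher's answers. This *intermediate oracle* is then used to sort a sample into concepts. For monomials over $n$ variables the method takes time $n^{O(r)}$, where $r$ is the number of concepts, and their main question was whether the dependence on $r$ can be made polynomial. They also proved a general result in that direction: over a fixed domain, every class learnable from positive examples alone is ss-learnable in time polynomial in $r$.

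We ask whether such a general result can hold when $n$ is allowed to grow. Under standard cryptographic assumptions it cannot. The counterexample is the family of *conjunctions of parities*, obtained by allowing an exclusive-or of literals wherever a monomial has a literal. This family is learnable from positive examples, and it meets Board and Pitt's sufficient condition for ss-learnability for every $r$. We prove the following about it and its analogue over other prime fields.

1. If LPN is hard at every constant noise rate, conjunctions of parities are not ss-learnable in time polynomial in $n$ and $r$.
2. If LPN is hard at some inverse-polynomial noise rate, then for each large fixed $r$ a polynomial time learner needs $n^{\Omega(\log r)}$ pairs. For targets with at most $k$ parities and a suitable fixed $r$, it needs $n^{\Omega(k)}$ pairs. An intermediate oracle achieves time $n^{O(k)}\mathrm{poly}(r)$ on such targets, so its exponent is optimal up to a constant factor.
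3. If LWE with subexponential modulus is subexponentially hard, a family of concepts defined by two linear equations needs time $\exp(r^{\Omega(1)})$. The same family is learnable in polynomial time from labeled *triples*, with linear systems as hypotheses.

The lower bounds hold at constant accuracy and allow arbitrary circuits as hypotheses. They do not apply to ordinary monomials.

Later studies of pairwise supervision address VC dimension (Herbster, Rubenstein, & Townsend, 2015), training objectives (Hsu et al., 2019), and the relation between pairwise error and classification error (Bao et al., 2022). We know of no published lower bound of the present kind.

The closest hardness result is due to Chen, De, and Vijayaraghavan (2021). They encode LPN as an unlabeled mixture of two *nested* subspaces, and show that a mixture of uniform distributions on two incomparable subspaces is easy to learn. Our subspaces must be pairwise disjoint, and our reduction must label pairs correctly without knowing the noise. Like Golowich, Moitra, and Rohatgi (2024), who build on Applebaum et al. (2009), we take affine combinations of noisy equations to create dependent noise. Their noise is close to uniform, whereas ours must be concentrated on a union of products of disjoint subspaces. Producing two independent points from one hidden source is also related to the cloning reductions of Brennan, Bresler, and Huleihel (2018).

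Section 2 fixes the model and the assumptions, and Section 3 gives the upper bounds. Section 4 gives a sufficient condition for hardness, which is applied to parities in Section 5 and to large fields in Section 6. Section 7 treats triples, and Section 8 lists some remaining questions.

## 2. Notation, definitions, and background

Throughout, $\mathbb F=\mathbb F_q$ is a prime field whose elements are written in binary. A *flat* in $\mathbb F^n$ is the solution set of a system of linear equations, not necessarily homogeneous. For $q=2$, flats are exactly the conjunctions of parities.

Let $f_1,\dots,f_r$ be pairwise disjoint concepts, and let $D$ be a distribution supported on their union. The oracle LABELED-PAIRS draws $x,y$ independently from $D$. It returns them with the label *same* if $(x,y)$ belongs to
$$\mathrm{SameConcept}=\bigcup_i f_i\times f_i,$$
and with the label *different* otherwise.

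**Definition 2.1** (Board & Pitt, 1989). A collection $\mathcal G$ of hypotheses is *$\epsilon$-close* to $\{f_1,\dots,f_r\}$ if there are a subcollection $\mathcal G'\subseteq\mathcal G$ and an injection $I:\mathcal G'\to\{f_1,\dots,f_r\}$ for which the error points have probability at most $\epsilon$. A point is an *error point* if it lies in no member of $\mathcal G'$, or in two members of $\mathcal G$, or in the symmetric difference of some $g\in\mathcal G'$ and $I(g)$.

An *ss-learner* is given $n,r,\epsilon,\delta$ and access to LABELED-PAIRS. For every choice of targets and $D$, it must output an $\epsilon$-close collection with probability at least $1-\delta$. Our algorithms output flats. Our lower bounds apply to *coarse learners*, which need only handle $\epsilon=\delta=1/10$ and may output any list of circuits.

We use the following result, with the resource bounds given by its proof.

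**Theorem 2.2** (Board & Pitt, 1989, Theorem 4.2). Suppose that the targets are pac-learnable and that SameConcept can be predicted under every distribution. Then the targets can be ss-learned with a sample of $m=\mathrm{poly}(n,r,1/\epsilon,1/\delta)$ points, one call to the prediction algorithm with accuracy $\delta/2m^2$ and confidence parameter $\delta/4$, an evaluation of its output on all pairs of sample points, and one call to the pac-learner for each resulting class.

Our assumptions concern noisy linear equations. Let $\chi$ be a distribution on $\mathbb F$ and let $s\in\mathbb F^N$ be uniform. A *noisy equation* is a pair $(a,\langle a,s\rangle+e)$, where $a\in\mathbb F^N$ is uniform and $e\sim\chi$ is independent of $a$. A *distinguisher* is a family of randomized circuits that, for all large $N$, tells independent noisy equations with a common $s$ from independent uniform elements of $\mathbb F^{N+1}$, with advantage at least $1/10$.

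LPN is the case in which $q=2$ and $\chi$ is Bernoulli with parameter $\eta$. For LWE, put $\rho_\sigma(x)=\exp(-\pi x^2/\sigma^2)$, and let $G_\sigma$ be the distribution on $\mathbb Z$ proportional to $\rho_\sigma$.

**(A1) Constant-noise LPN** (Blum et al., 1993). For every constant $\eta\in(0,1/2)$, there is no distinguisher of polynomial size.

**(A2) Low-noise LPN** (see Alekhnovich, 2003). For some constant $\beta\in(0,1)$, there is no distinguisher of polynomial size when $\eta=N^{-\beta}$.

**(A3) Subexponential LWE** (see Regev, 2009). There are a constant $\kappa>0$ and primes $q=q(N)$ with $2^{N^\kappa}\le q\le 2^N$ such that, for $\chi=G_N\bmod q$, there is no distinguisher of size $2^{N^\kappa}$.

The auxiliary distributions in our reductions can be sampled in polynomial time to within statistical distance $2^{-N^2}$. We disregard this error, since no reduction draws more than $2^N$ samples.

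## 3. Semi-supervised learning of linear systems

We begin with what an intermediate oracle achieves. The ingredients are known: the closure algorithm (Helmbold, Sloan, & Warmuth, 1992) and linearization (Vidal, Ma, & Sastry, 2005; Arora & Ge, 2011).

**Theorem 3.1.** Any $r$ disjoint flats in $\mathbb F^n$ can be ss-learned in time $(2n)^{O(r)}\mathrm{poly}(\log q,1/\epsilon,1/\delta)$. If $q=2$ and each target is defined by at most $k$ equations, then time $(2n)^{O(k)}\mathrm{poly}(r,1/\epsilon,1/\delta)$ suffices, with arbitrary flats as hypotheses.

The proof uses a standard lemma, which is needed again in Section 7.

**Lemma 3.2.** Let $V_1,\dots,V_{m+1}$ be independent, identically distributed subsets of a vector space of dimension $d$. Then
$$\Pr[V_{m+1}\not\subseteq\operatorname{span}(V_1\cup\dots\cup V_m)]\le \frac d{m+1}.$$

*Proof.* From each $V_i$ that is not contained in the span of the others, choose a vector outside that span. The chosen vectors are linearly independent, so there are at most $d$ such indices. The bound follows by symmetry. □

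*Proof of Theorem 3.1.* To pac-learn a flat, output the affine hull of the positive examples. The hull is contained in the target. Lemma 3.2, applied to the vectors $(1,x)$ for positive examples $x$, bounds its expected error after $m$ examples by $(n+1)/(m+1)$. By Markov's inequality, flats are learnable from positive examples alone.

Now map each point of $\mathbb F^{2n}$ to the list of its monomials of degree at most $d$, of which there are at most $(2n+1)^d$. Any set defined by equations of degree at most $d$ is the preimage of a flat under this map, and so can be predicted by the same algorithm.

SameConcept is such a set with $d=r$. It is defined by all products formed by choosing one affine equation from each $f_i\times f_i$. Over $\mathbb F_2$ with $k$ equations per target, we may instead take $d=2k$. The indicator of $f_i$ is then a product of at most $k$ affine forms, and by disjointness SameConcept is defined by $\sum_i 1_{f_i}(x)1_{f_i}(y)=1$. In both cases Theorem 2.2 applies. □

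Without a time limit, $\mathrm{poly}(n,r,\log q,1/\epsilon,1/\delta)$ pairs suffice. There are only $q^{O(rn^2)}$ candidates for SameConcept, and any candidate consistent with the sample can serve as the intermediate oracle. The lower bounds that follow are therefore purely computational.

## 4. A sufficient condition for hardness

We shall start with disjoint flats in a small space and conceal them behind a secret vector $s$. The noise in an equation will determine which concept a point belongs to. Although the reduction cannot see the noise, it can label a pair if the noise changes the concepts of both points in the same way.

**Definition 4.1.** A *template* consists of pairwise disjoint flats $W_1,\dots,W_r\subseteq\mathbb F^j\times\mathbb F^k$, a color in $\{0,1\}$ for each flat, and a distribution $\nu$ on their union. Its *lift* by $s\in\mathbb F^N$ has the concepts
$$f_i^s=\{(u,A,b)\in\mathbb F^j\times\mathbb F^{k\times N}\times\mathbb F^k:\ (u,b-As)\in W_i\}.$$
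Its distribution $D^s$ is that of $(u,A,As+w)$, where $(u,w)\sim\nu$ and $A$ is uniform and independent. Each point has the color of its flat.

The $f_i^s$ are pairwise disjoint flats in dimension $n=j+k(N+1)$, and $f_i^s$ is defined by as many equations as $W_i$.

**Definition 4.2.** A *$(\chi,\gamma)$-simulator* for a template is a randomized procedure that outputs independent uniform bits $c,c'$, a label $\ell$, vectors $u,u'\in\mathbb F^j$ and $z\in\mathbb F^{2k}$, and a matrix $M\in\mathbb F^{2k\times J}$, subject to three conditions.

- **(S1)** The pair $(u,u')$ is independent of $(c,c')$.
- **(S2)** The matrix $M$ has rank $2k$ with probability at least $1-\gamma$.
- **(S3)** Let $e\sim\chi^J$ be independent of the output, and put $(w,w')=z+Me$. Then $((u,w),(u',w'),c,c',\ell)$ is within statistical distance $\gamma$ of two independent draws from $\nu$, together with their colors and their same/different label.

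**Theorem 4.3.** Suppose that a template has a $(\chi,\gamma)$-simulator running in time $T_0$, and that a coarse learner handles all of its lifts in time $T$ with $m$ pairs. If
$$(m+20r+1)\gamma\le 1/100, \tag{1}$$
then noisy equations can be distinguished from uniform ones, with advantage at least $1/10$, by a circuit of size $\mathrm{poly}(T,T_0,r,n,\log q)$.

*Proof.* We generate a labeled pair as follows. Run the simulator, take $J$ fresh input equations $(A_0,b_0)\in\mathbb F^{J\times N}\times\mathbb F^J$, and set
$$\binom{A}{A'}=MA_0,\qquad \binom{b}{b'}=Mb_0+z.$$
The two points are $(u,A,b)$ and $(u',A',b')$, with label $\ell$ and recorded colors $c,c'$.

Give $m$ such pairs to the learner, without the colors, and stop it after $T$ steps. Let $\mathcal G$ be its output, or the empty list if it has produced no valid output. Define the *cell* of a point to be the unique member of $\mathcal G$ containing it, or $\bot$ if there is no unique member.

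Put $L=20r$. Generate $L+1$ further pairs, and keep only their first points $x_0,\dots,x_L$ and the recorded colors $c_0,\dots,c_L$ of those points. Let $t\ge1$ be the least index such that $x_t$ has the same cell as $x_0$. Accept if $t$ exists and $c_t=c_0$.

*Case 1: the input is uniform.* Condition on any simulator output for which $M$ has rank $2k$. Then $(A,b,A',b')$ is uniform. By (S1) and (S2), the pair $(x_0,c_0)$ is therefore within distance $\gamma$ of a pair in which $c_0$ is an independent fair bit. Everything else used by the test is independent of $(x_0,c_0)$. The test accepts with probability at most $1/2+\gamma\le0.51$.

*Case 2: $b_0=A_0s+e$.* In this case
$$\binom b{b'}=\binom A{A'}s+z+Me.$$
Given $e$ and any simulator output of full rank, $MA_0$ is uniform. By (S2) and (S3), each generated pair is within distance $2\gamma$ of a correctly labeled and colored pair from $D^s$. By (1), treating all pairs as exact changes the acceptance probability by at most $0.02$.

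With exact pairs, $\mathcal G$ is $1/10$-close with probability at least $0.9$. Fix such a $\mathcal G$, and let $E$ be its set of error points. A point outside $E$ has a cell $g\in\mathcal G'$ and lies in the concept $I(g)$. Two points outside $E$ with the same cell therefore have the same color. Hence the test can reject only in the following three ways.

- The point $x_0$ lies in $E$. This has probability at most $0.1$.
- The index $t$ exists and $x_t\in E$. Given the cell of $x_0$ and the existence of $t$, the point $x_t$ has distribution $D^s$ conditioned on that cell. Averaging over cells bounds the probability by $D^s(E)\le0.1$.
- The point $x_0$ lies outside $E$ and $t$ does not exist. If $p_g$ is the probability of the cell $g$, this has probability at most $\sum_{g\in\mathcal G'}p_g(1-p_g)^L\le r/L=0.05$.

The test thus accepts with probability at least $0.9-0.25-0.02=0.63$. The advantage is at least $0.12$. □

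## 5. Lower bounds for conjunctions of parities

**Theorem 5.1.** Assume (A1). No coarse learner for conjunctions of parities runs in time polynomial in $n$ and $r$.

**Theorem 5.2.** Assume (A2) with exponent $\beta$. Fix integers $K\ge1$ and $r$ with $2^{10K}\le r\le2^{20K}$. No polynomial time coarse learner for $r$ disjoint conjunctions of at most $40K$ parities uses at most $n^{\beta K/3}$ pairs for all large $n$.

Both theorems come from one template. A concept is named by a color and a small set $S$ of indices. A point of the concept contains, for each $a\in S$, one of two summands $g_a$ and $g'_a$. A single unknown noise bit adds $g_a$ to the first point of a pair and $g'_a$ to the second. It thereby inserts $a$ into the names of both concepts, which leaves the label unchanged. The summands must keep different concepts disjoint, and must also let the noise reach every direction in the space of pairs. A counting argument of Gilbert–Varshamov type meets both requirements.

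**Lemma 5.3.** Let $k=40K$ and $J=100K$. There is a list $h,g_1,g'_1,\dots,g_J,g'_J$ of vectors in $\mathbb F_2^k$ such that:

(a) no nonempty set of at most $4K$ entries of the list sums to zero;

(b) the vectors $(g_a,g'_a)$ span $\mathbb F_2^{2k}$ even after any $K$ of them are deleted.

*Proof.* Choose all vectors uniformly and independently. We use the estimate $\sum_{i\le t}\binom mi\le(3m/t)^t$ for $1\le t\le m$.

The list has at most $201K$ entries, and each nonempty sum is uniform. Thus (a) fails with probability at most $151^{4K}2^{-40K}<2^{-11K}$.

If (b) fails, some nonzero linear functional is nonzero on at most $K$ of the vectors $(g_a,g'_a)$. The values of a fixed nonzero functional on these vectors are independent fair bits. Thus (b) fails with probability at most $2^{80K}300^K2^{-100K}<2^{-11K}$. □

**Lemma 5.4.** Let $2^{10K}\le r\le2^{20K}$ and $0<\eta<1/2$. There is a template of $r$ flats in $\mathbb F_2^{40K}$, with $j=0$, that has a polynomial time $(\mathrm{Bernoulli}(\eta),\gamma)$-simulator for
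$$\gamma=(2^{11}\sqrt\eta)^K.$$

*Proof.* Fix the vectors of Lemma 5.3.

*The flats.* For $c\in\{0,1\}$ and $S\subseteq\{1,\dots,J\}$ with $|S|\le K$, let
$$W_{c,S}=ch+\sum_{a\in S}\{g_a,g'_a\},$$
and give it color $c$. Every two-point set over $\mathbb F_2$ is a flat, and a sum of flats is a flat, so $W_{c,S}$ is a flat.

A point common to $W_{c,S}$ and $W_{c',S'}$, with $(c,S)\ne(c',S')$, would yield a nonempty set of at most $2K+2\le4K$ entries summing to zero. The flats are therefore disjoint by (a). There are at most $2\cdot300^K\le2^{10K}$ of them, and they cover at most $2^{11K}$ points. Add uncovered single points, with color $0$ and probability zero, until there are exactly $r$ flats.

*The distribution.* Define $\theta\in(0,1)$ by
$$\frac{\theta}{2(1-\theta)}=\sqrt{\frac{\eta}{1-\eta}}. \tag{2}$$
Then $\theta\le3\sqrt\eta$. In an *unrestricted draw*, the color $c$ is uniform. Independently, each index $a$ is absent with probability $1-\theta$, contributes $g_a$ with probability $\theta/2$, and contributes $g'_a$ with probability $\theta/2$. The point drawn is $ch$ plus the contributions, and $S$ is the set of indices present.

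Let $\nu$ be this distribution conditioned on $|S|\le K$. The excluded event has probability
$$\Pr[|S|>K]\le\binom JK\theta^K\le(300\theta)^K. \tag{3}$$

*The simulator.* Consider two independent unrestricted draws, with names $(c,S)$ and $(c',S')$. Call an index $a$ *hidden* if it is absent from both draws, or if it contributes $g_a$ to the first and $g'_a$ to the second. Call it *exposed* otherwise. The two hidden outcomes have probabilities $(1-\theta)^2$ and $\theta^2/4$. By (2), the second outcome has probability exactly $\eta$ given that $a$ is hidden.

The simulator samples $c$, $c'$, the set of exposed indices, and the outcomes of those indices in both draws. It outputs:

- the vector $z$ equal to $(ch,c'h)$ plus the exposed contributions;
- the matrix $M$ whose column $a$ is $(g_a,g'_a)$ if $a$ is hidden and zero if $a$ is exposed;
- the label *same* if and only if $c=c'$ and every exposed index is present in both draws.

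For independent Bernoulli($\eta$) bits $e_a$, the vector $z+Me$ completes the two unrestricted draws with exactly the right distribution. A hidden index belongs to both of $S,S'$ or to neither, while an exposed index belongs to at least one. So, whatever the value of $e$, the label is *same* exactly when $(c,S)=(c',S')$. By (3), the distance in (S3) is at most $2(300\theta)^K\le(600\theta)^K$.

Indices are exposed independently, each with probability at most $2\theta$. More than $K$ are exposed with probability at most $(600\theta)^K$, and otherwise $M$ has full rank by (b). Since $600\theta\le2^{11}\sqrt\eta$, both (S2) and (S3) hold. Condition (S1) is vacuous. □

*Proof of Theorem 5.1.* Suppose that a coarse learner runs in time $(nr)^C$. Take
$$K=\lceil\log_2N\rceil,\qquad r=2^{10K},\qquad \eta=2^{-24C-44}.$$
The lifts have $n=40K(N+1)\le2^{2K}$ variables for large $N$. The learner's time and number of pairs are then at most $2^{12CK}$, which is polynomial in $N$. Lemma 5.4 gives $\gamma=2^{-(12C+11)K}$, so (1) holds for large $N$. Theorem 4.3 gives a distinguisher of polynomial size at the constant noise rate $\eta$, contrary to (A1). □

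*Proof of Theorem 5.2.* Take $\eta=N^{-\beta}$. Since $K$ and $r$ are fixed, we have $n=O(N)$ and $\gamma=O(N^{-\beta K/2})$. If $m\le n^{\beta K/3}$, the left side of (1) tends to zero. Theorem 4.3 then contradicts (A2). □

**Corollary 5.5.** Assume (A2).

1. For each fixed $r\ge2^{10}$, polynomial time ss-learning of conjunctions of parities requires $n^{\Omega(\log r)}$ pairs. In particular, no running time of the form $\phi(r)\,\mathrm{poly}(n,1/\epsilon,1/\delta)$ is possible, for any function $\phi$.
2. For targets with at most $k$ parities, the best exponent of $n$ that can be achieved for all fixed $r$ is $\Theta(k)$.

The constants in the lower bounds depend only on $\beta$.

*Proof.* For the first statement, take $K=\lfloor(\log_2r)/10\rfloor$ in Theorem 5.2. For the second, take $K=\lfloor k/40\rfloor$ and $r=2^{10K}$ when $k\ge40$, and compare with Theorem 3.1. □

## 6. A lower bound over large prime fields

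Over $\mathbb F_2$, a constant number of equations per target permits time polynomial in $r$. Over any field, one equation per target does too, because disjoint hyperplanes are parallel and the label is then given by a linear equation in $x-y$. We now show that two equations over a large field are hard.

**Definition 6.1.** The family $R_{N,q}$ consists of the flats
$$f_{s,H}=\{(u,A,b)\in\mathbb F\times\mathbb F^{2\times N}\times\mathbb F^2:\ b=As+H(1,u)^{\mathsf T}\},$$
where $s\in\mathbb F^N$ and $H\in\mathbb F^{2\times2}$.

**Theorem 6.2.** Assume (A3) with parameters $\kappa$ and $q$, and let $r=2(2N^2+1)^4$. No coarse learner for $r$ disjoint members of $R_{N,q}$ runs in time $2^{N^{\kappa/2}}$ for all large $N$.

Here $r=\Theta(N^8)$ and a point has $O(N^2)$ bits, so the excluded running time is $\exp(r^{\Omega(1)})$.

The template consists of lines in $\mathbb F^3$. A line has four parameters, and two of its points with distinct first coordinates determine all four. Noise in the parameters therefore reaches every direction in the space of pairs. To keep the lines disjoint, we use the classical representation of quaternions by $2\times2$ matrices.

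**Lemma 6.3.** For every odd prime $q$, there is a linear bijection $\Phi:\mathbb F^4\to\mathbb F^{2\times2}$ with $\det\Phi(v)=v_1^2+v_2^2+v_3^2+v_4^2$.

*Proof.* The sets $\{\lambda^2\}$ and $\{-1-\mu^2\}$ each have $(q+1)/2$ elements, so some $\lambda,\mu$ satisfy $\lambda^2+\mu^2=-1$. Put $P=\lambda v_2-\mu v_4$ and $Q=\mu v_2+\lambda v_4$, and let
$$\Phi(v)=\begin{pmatrix}v_1+P&Q+v_3\\Q-v_3&v_1-P\end{pmatrix}.$$
The determinant is $v_1^2+v_3^2-P^2-Q^2$, and $P^2+Q^2=-(v_2^2+v_4^2)$. The entries determine $v_1,v_3,P,Q$, and the map $(v_2,v_4)\mapsto(P,Q)$ has determinant $-1$. Thus $\Phi$ is a bijection. □

The next lemma lets two nearly independent Gaussians share an unknown summand. Its calculation is the usual convolution argument for discrete Gaussians (Peikert, 2010).

**Lemma 6.4.** Let $\Delta$ be the difference of two independent draws from $G_{2N}$. Given $\Delta$, draw $y\in\mathbb Z$ with probability proportional to $\rho_N(y+\Delta/2)$. Let $e\sim G_N$ be independent of both. Then $(y+e,\ y+e+\Delta)$ is within statistical distance $2^{-\Omega(N^2)}$ of two independent draws from $G_{2N}$.

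*Proof.* For independent $x,x'\sim G_{2N}$, the distribution of $x$ given $x'-x=\Delta$ is proportional to $\rho_{2N}(x)\rho_{2N}(x+\Delta)$. This is in turn proportional to $\rho_{\sqrt2N}(t)$, where $t=x+\Delta/2$.

Given $\Delta$, the probability that $y+e=x$ is proportional to
$$\sum_{i\in\mathbb Z}\rho_N(i)\rho_N(t-i)=\rho_{\sqrt2N}(t)\sum_{i\in\mathbb Z}\rho_{N/\sqrt2}(i-t/2).$$
By Poisson summation, the last sum equals
$$\frac N{\sqrt2}\sum_{l\in\mathbb Z}\exp(-\pi N^2l^2/2)\cos(\pi lt)=\frac N{\sqrt2}\left(1\pm2^{-\Omega(N^2)}\right),$$
uniformly in $t$. The two conditional distributions are therefore within the stated distance for every $\Delta$. □

*Proof of Theorem 6.2.* Put $B=N^2$ and $h=(3B,0,0,0)$. For each vector $v=ch+x$, with $c\in\{0,1\}$ and $x\in\{-B,\dots,B\}^4$, let
$$W_v=\{(u,\Phi(v)(1,u)^{\mathsf T}):u\in\mathbb F\},$$
where $v$ is reduced modulo $q$, and give this line color $c$. There are exactly $r$ such vectors.

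Distinct vectors $v,v'$ satisfy $0<\|v-v'\|^2\le37B^2<q$ for large $N$. By Lemma 6.3, the matrix $\Phi(v-v')$ is invertible. It cannot annihilate $(1,u)^{\mathsf T}$, so $W_v$ and $W_{v'}$ are disjoint.

To draw from $\nu$, choose $c$ and $u$ uniformly, choose $x\sim G_{2N}^4$ conditioned on $\|x\|_\infty\le B$, and take the point of $W_{ch+x}$ with first coordinate $u$. The conditioning removes probability $2^{-\Omega(N^2)}$. We now have a template with $j=1$ and $k=2$. Its lifted concepts are the members $f_{s,\Phi(v)}$ of $R_{N,q}$.

The simulator chooses $c,c',u,u'$ uniformly and independently, which gives (S1). It chooses $\Delta,y\in\mathbb Z^4$ coordinate by coordinate as in Lemma 6.4, and outputs
$$z=\big(\Phi(ch+y)(1,u)^{\mathsf T},\ \Phi(c'h+y+\Delta)(1,u')^{\mathsf T}\big).$$
Its matrix $M$ is that of the linear map
$$e\mapsto\big(\Phi(e)(1,u)^{\mathsf T},\ \Phi(e)(1,u')^{\mathsf T}\big).$$
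The label is *same* if and only if $c=c'$ and $\Delta=0$.

If $u\ne u'$, then $(1,u)$ and $(1,u')$ form a basis, so $M$ is invertible. Thus (S2) holds with $\gamma=1/q$.

The vector $z+Me$ gives the points above $u$ and $u'$ on the lines with parameters $ch+y+e$ and $c'h+y+e+\Delta$. The label is correct whenever $y+e$ and $y+e+\Delta$ both lie in $\{-B,\dots,B\}^4$. By Lemma 6.4, the distance in (S3) is $2^{-\Omega(N^2)}$, which is at most $1/q$ for large $N$.

A learner running in time $2^{N^{\kappa/2}}$ satisfies (1) for large $N$, since $q\ge2^{N^\kappa}$. Theorem 4.3 then gives a distinguisher of size $2^{O(N^{\kappa/2})}$, contrary to (A3). □

## 7. Inequivalence of pairs and triples

Let LABELED-TRIPLES be the oracle that draws three independent points from $D$ and reports which of them share a concept. It still gives no concept names, and no way to compare points from different calls. It nevertheless removes the difficulty found in Section 6.

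**Theorem 7.1.** From LABELED-TRIPLES, any $r$ disjoint members of $R_{N,q}$ can be learned in time $\mathrm{poly}(N,\log q,r,1/\epsilon,1/\delta)$. The output is a collection of disjoint flats that is $\epsilon$-close with probability at least $1-\delta$.

The reason is that three points of a line satisfy a linear relation, which cancels $H$ and leaves exact equations in $s$. Write $u_x$ for the first coordinate of a point $x$, and define
$$Z(x_1,x_2,x_3)=\Big\{\sum_i\alpha_ix_i:\ \sum_i\alpha_i=0,\ \sum_i\alpha_iu_{x_i}=0\Big\}.$$
Let $n=2N+3$ and $p=\epsilon/2r$, where we may assume $\epsilon\le1$.

**Triple Learning Algorithm**

1. Draw $\lceil64n/(\delta p^3\epsilon^2)\rceil$ triples. Let $U$ be the span of the spaces $Z(x_1,x_2,x_3)$ over those triples that lie in a single concept.
2. Draw $\lceil(8/(\epsilon p^2))\ln(2r/\delta)\rceil$ further triples. Whenever the first two points $y,z$ share a concept, add to a list the flat
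$$g_{y,z}=\{\alpha y+(1-\alpha)z:\alpha\in\mathbb F\}+U.$$
3. While two flats on the list intersect, replace them by the affine hull of their union. Output the final list.

*Proof of Theorem 7.1.* Every step is linear algebra on polynomially many vectors, so the time bound holds.

We first show that each flat on the list lies inside a target. Disjoint members of $R_{N,q}$ have a common $s$. Indeed, if $s\ne s'$, some $A$ satisfies $A(s-s')=(H'-H)(1,0)^{\mathsf T}$, and this gives a point of $f_{s,H}\cap f_{s',H'}$.

Let $U^*=\{(0,A,As):A\in\mathbb F^{2\times N}\}$. Every target is invariant under translation by $U^*$. Also $Z(x_1,x_2,x_3)\subseteq U^*$ whenever the three points lie in one target. Hence $U\subseteq U^*$, and each $g_{y,z}$ lies inside a target. Flats that intersect lie inside the same target, so step 3 preserves this property.

We next show that the flats cover enough. Call a triple *bad* if it lies in one target and its space $Z$ is not contained in $U$. By Lemma 3.2 and Markov's inequality, with probability at least $1-\delta/2$ step 1 leaves the bad triples with probability at most $p^3\epsilon^2/32$. Assume that this happens.

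Fix a target $f$ with $D(f)\ge p$, and let $x,y,z$ be independent draws from $D$ conditioned on $f$. They form a bad triple with probability at most $\epsilon^2/32$. Call $(y,z)$ *good for $f$* if
$$\Pr_x[(x,y,z)\text{ is bad}]\le\epsilon/4\qquad\text{and}\qquad\Pr_x[u_y=u_z\ne u_x]\le\epsilon/4.$$

By Markov's inequality, the first condition fails with probability at most $\epsilon/8$. The second holds with probability at least $\epsilon/4$. If some value $u^*$ of the first coordinate has probability at least $1-\epsilon/4$, it holds whenever $u_y=u^*$. If there is no such value, then $u_y\ne u_z$ with probability at least $\epsilon/4$, and it holds in that event. Thus $(y,z)$ is good with probability at least $\epsilon/8$.

Suppose that $(y,z)$ is good. With probability at least $1-\epsilon/2$ over $x$, the triple $(x,y,z)$ is not bad and $u_x=\alpha u_y+(1-\alpha)u_z$ for some $\alpha$. Then $x-\alpha y-(1-\alpha)z\in U$, so $x\in g_{y,z}$.

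Each draw in step 2 is good for $f$ with probability at least $p^2\epsilon/8$. With probability at least $1-\delta/2$, every target of probability at least $p$ therefore receives a good pair. For each such target, choose one good pair $(y,z)$, put into $\mathcal G'$ the output flat containing $g_{y,z}$, and map that flat to the target.

The output flats are disjoint and lie inside targets. So the only error points in the support of $D$ are the uncovered points of these targets and the points of the remaining targets. Their total probability is at most $\epsilon/2+rp=\epsilon$. □

**Corollary 7.2.** Assume (A3). With flats or circuits as hypotheses, disjoint members of $R_{N,q}$ are learnable from triples in time polynomial in all parameters, while learning them from pairs requires time $\exp(r^{\Omega(1)})$ for $r=\Theta(N^8)$.

## 8. Conclusion

Under LPN, neither Board and Pitt's sufficient condition nor learnability from positive examples guarantees ss-learning in time polynomial in both $n$ and $r$. Their polynomial bound in $r$ for fixed domains therefore does not extend to Boolean families in general. Under low-noise LPN, the exponent of $n$ must be allowed to depend on $r$, as it is in their definition. For conjunctions of $k$ parities, an intermediate oracle attains the best exponent up to a constant factor. Under subexponential LWE, the cost of many concepts can be $\exp(r^{\Omega(1)})$, and it can disappear when the teacher compares one more point.

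For unrestricted conjunctions of parities, our bounds place the exponent of $n$ between $\Omega(\log r)$ and $O(r)$, and we do not know its true order. It would also be interesting to know whether an analogue of Corollary 7.2, with a gap of the same size, holds over $\mathbb F_2$.
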